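\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{proofofclaim}{\noindent\textsc{Proof of Claim.}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\RR}{\ensuremath{\mathrm{RR}_{\mathrm{MO}}}}
\newcommand{\uRR}{\ensuremath{\mathrm{uRR}_{\mathrm{MO}}}}
\newcommand{\Relay}{\ensuremath{m\text{-}\mathrm{Relay}_N}}
\newcommand{\uRelay}{\ensuremath{m\text{-}\mathrm{uRelay}_N}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\prev}{prev}
\DeclareMathOperator{\nxt}{next}

\title{Many-Objective Royal Roads Where Crossover Needs a Population as Large as the Largest Incomparable Set}
\author{Claude}
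\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crossover is known to speed up GSEMO and NSGA-III exponentially on many-objective royal road functions. The proofs need room in the population for a largest set of mutually incomparable solutions, which can far exceed the Pareto front. We show that this requirement cannot be weakened in general, not even by better selection. For every number $m\ge2$ of objectives and every $3\le N\le 2^{cn}$, where $n$ is the problem size and $c>0$ a small constant, we construct one function for one-point crossover and one for uniform crossover. Each has a single Pareto-optimal point, and its largest incomparable set has size $N$. With constant crossover probability, GSEMO finds this point in $O(N^3n^3)$ evaluations, and so does NSGA-III with $N$ individuals and enough reference points. With $N-1$ individuals, $2^{\Omega(n)}$ evaluations are needed by every algorithm that uses these two crossovers, flips bits independently at rates up to $1/2$, and discards offspring of fitness zero. This holds even if the algorithm knows the function and remembers its whole run. Without crossover, GSEMO and NSGA-III with up to $2^{cn}$ individuals need $n^{\Omega(n)}$ evaluations. All three bounds hold with probability $1-2^{-\Omega(n)}$. For $m$ up to a small constant fraction of $n$, one can take $N=\lfloor(2n/m)^{m-1}\rfloor$ with objective values $O(n^2)$. The main tool is a sharp time--space trade-off for a pebble game.
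\end{abstract}

\noindent\textbf{Keywords:} runtime analysis, many-objective optimization, crossover, population size, pebble games

\section{Introduction}

Evolutionary multi-objective algorithms (EMOAs) use their population for two purposes. It stores the trade-offs that are reported to the user, and it supplies the parents for mutation and crossover. The first purpose calls for as many individuals as one wants points on the Pareto front. Much less is known about the second. This matters most for many objectives, where the number of incomparable solutions is huge and algorithms such as NSGA-III \citep{DebJain} can keep only a small part of them.

Runtime analyses usually avoid the issue by keeping everything. Let $S(f)$ be the size of a largest set of mutually incomparable solutions of $f$. The population of GSEMO \citep{Giel} may grow to $S(f)$, and the standard guarantee that NSGA-III loses no progress assumes a population size $\mu\ge S(f)$ \citep{OprisEtAl}.

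Under this assumption, \citet{OprisRR} proved that crossover is essential on two $m$-objective functions, $m$-\RR{} for one-point crossover and $m$-\uRR{} for uniform crossover. For constant $m$, both algorithms solve them in expected polynomial time with crossover. Without it they need $n^{\Omega(n/m)}$ evaluations to find even one Pareto-optimal point. The upper bounds for NSGA-III ask for $\mu\ge(4n/(5m)+1)^{m-1}$ and $\mu\ge(2n/m)^{m-1}$, respectively. These are the bounds on $S(f)$ proved there, and their exponent is about twice that of the size of the Pareto front. One might hope for a general improvement in which $S(f)$ is replaced by something close to the size of the front, perhaps with a selection rule that recognizes which incomparable solutions are worth keeping.

\textbf{Our contribution:} We show that no such general improvement exists. For every $m\ge2$ and $3\le N\le2^{cn}$, where $c>0$ is a small constant, we define two functions \Relay{} and \uRelay. Each has exactly one Pareto-optimal point and satisfies $S(f)=N$. Table~\ref{tab} lists the runtime bounds.

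With the matching crossover and constant crossover probability, GSEMO and NSGA-III with $\mu=N$ need time polynomial in $n$ and $N$. With one individual fewer, the time is exponential in $n$ for every \emph{$\mu$-algorithm} (Definition~\ref{def:alg}). Such an algorithm may use one-point crossover, uniform crossover and bitwise mutation with any rate up to $1/2$, and it must discard offspring of fitness zero. Everything else is free. It may know $f$, choose parents, cutting points and survivors at will, and keep an unbounded archive, as long as all parents come from its $\mu$ individuals. On our functions, plain Pareto dominance therefore works with the smallest population that any selection rule could use.

This obstacle is caused by crossover. On any function, a $\mu$-algorithm without crossover that finds a Pareto-optimal point, and never keeps a point of fitness zero, can be replaced by a $1$-algorithm at quadratic cost (Theorem~\ref{thm:one}).

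The number of objectives determines how large $N$ can be when objective values are small. For $m$ up to a small constant fraction of $n$, values $O(n^2)$ allow $N=\lfloor(2n/m)^{m-1}\rfloor$, the population size used for $m$-\uRR. For constant $m$, values $O(n)$ allow $N=\Theta(n^{(1-\varepsilon)(m-1)})$, with a lower bound of $2^{\Omega(n^\varepsilon)}$ (Corollaries~\ref{cor:quad} and~\ref{cor:lin}). Also, the lower bound without crossover no longer decays with $m$. This alone could be achieved by repeating the objectives of a bi-objective function, but $S(f)$ would then not grow with $m$.

\begin{table}[t]
\centering
\caption{Fitness evaluations until the Pareto-optimal point of \Relay{} or \uRelay{} is found, for $m\ge2$, $3\le N\le2^{cn}$ and $\mu\le2^{cn}$. All bounds hold with probability $1-2^{-\Omega(n)}$. The matching crossover is one-point for \Relay{} and uniform for \uRelay. The upper bounds assume a constant $p_c\in(0,1)$ and, for NSGA-III, the parameters of Lemma~\ref{lem:protect}.}
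\label{tab}
\begin{tabular}{llll}
\toprule
algorithm & population & crossover & runtime bound\\
\midrule
NSGA-III & $\mu\ge N$ & matching & $O(\mu^2Nn^3)$ (Theorem~\ref{thm:upper})\\
GSEMO & at most $N$ & matching & $O(N^3n^3)$ (Theorem~\ref{thm:upper})\\
\midrule
any $\mu$-algorithm & $\mu\le N-1$ & one-point, uniform & $2^{\Omega(n)}$ (Theorem~\ref{thm:lower})\\
any $\mu$-algorithm & any & none & $2^{\Omega(n)}$ (Theorem~\ref{thm:nocross})\\
the same with rate $1/n$ & any & none & $n^{\Omega(n)}$ (Theorem~\ref{thm:nocross})\\
\bottomrule
\end{tabular}
\end{table}

Our functions consist of a long sequence of regions, each of which is entered by crossing points from two particular earlier regions. An individual then acts like a pebble on a graph, and a lost individual has to be recomputed from its ancestors. The core of the paper is a proof that, on a graph built from expanders, a single missing pebble forces exponentially many recomputations (Theorem~\ref{thm:pebble}).

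The results concern the new functions. They do not determine how many individuals $m$-\RR{} and $m$-\uRR{} themselves require. Our upper bounds hold with overwhelming probability rather than in expectation, and we have not optimized any constants.

\textbf{Related work:} Functions with a provably exponential benefit from crossover go back to \citet{JansenWegener}. \citet{StorchWegener} obtained such a benefit with constant population size, and \citet{Sudholt} analyzed a problem that needs crossover during the entire run. \citet{DangEtAl} moved the royal roads to two objectives and \citet{OprisRR} to many. From these works we take the idea of separating regions by points of fitness zero. More recently, \citet{OprisOJZJ} proved speedups by uniform crossover on many-objective \textsc{OneJumpZeroJump}, again with a population of size at least $S(f)$.

On the population size, \citet{ZhengLiuDoerr} showed that NSGA-II can fail when its population is only as large as the Pareto front. \citet{ZhengDoerr} pointed out that $S(f)$ can be much larger than the front on a standard benchmark. \citet{OprisDyn} showed that NSGA-II can gain from adapting its population to the current number of incomparable solutions. Closest to our threshold is the hierarchy theorem of \citet{Storch}, in which one missing individual makes a particular mutation-based single-objective algorithm inefficient. The negative results among these exploit a fixed selection rule. In the elitist black-box models of \citet{DoerrLengler}, lower bounds cover whole classes of algorithms, but they rest on what the algorithm does not know about the function. Our algorithms may know everything.

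Our lower bound adapts ideas from graph pebbling, surveyed by \citet{Nordstrom}. Graphs on which saving one or a few pebbles costs exponential time are due to \citet{Lingas} and \citet{EmdeBoas}. Paths joined by permutations, and the argument that splits time intervals level by level, appear in \citet{LengauerTarjan}. Stacked expanders were used by \citet{PTC}, \citet{RenDevadas} and \citet{Fisch}. We need several properties at once. The threshold must be exact, it must survive parallel and backward moves, and Pareto dominance with small objective values must carry out the efficient strategy. We therefore prove the trade-off from scratch. We know of no earlier use of pebbling to bound the population size of an evolutionary algorithm.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$, $\vec 1=(1,\dots,1)$, and $H$ for the Hamming distance. An event holds \emph{with overwhelming probability} (w.o.p.) if it has probability $1-2^{-\Omega(n)}$.

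We maximize functions $f:\{0,1\}^n\to\mathbb N_0^m$, and $f_{\max}$ is the largest value of any objective. A point $x$ \emph{weakly dominates} $y$ if $f(x)\ge f(y)$ in every coordinate, and it \emph{dominates} $y$ if in addition $f(x)\ne f(y)$. Two points are \emph{incomparable} if neither weakly dominates the other. A point that nothing dominates is \emph{Pareto-optimal}. Incomparable points differ in one of the first $m-1$ objectives, so $S(f)\le(f_{\max}+1)^{m-1}$.

\emph{Mutation with rate $r$} flips each bit independently with probability $r$. \emph{One-point crossover} of $(y,y')$ with cutting point $i\in\{0,\dots,n\}$ takes the first $i$ bits from $y$ and the rest from $y'$. The cutting point is uniformly random unless stated otherwise. \emph{Uniform crossover} takes each bit independently from a uniformly chosen parent.

We use GSEMO and NSGA-III in the form given by \citet{OprisRR}. In a \emph{trial}, both choose two parents uniformly from the population, cross them with probability $p_c$ and copy them otherwise, and mutate the result with rate $1/n$. GSEMO starts from one uniformly random point and creates one offspring per generation. Unless a member of the population dominates it, the offspring is inserted and the members that it weakly dominates are deleted. NSGA-III starts from $\mu$ uniformly random points and creates $\mu$ offspring per generation, two per trial (for odd $\mu$, the last trial yields one). It ranks parents and offspring by non-dominated sorting and keeps the $\mu$ best. Ties are resolved with the reference points $\{a/p: a\in\mathbb N_0^m,\ \sum_i a_i=p\}$, after a normalization with threshold $\varepsilon_{\mathrm{nad}}$. We need only the following fact about this step.

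\begin{lemma}[\citealp{OprisEtAl}, Lemma 3.4]\label{lem:protect}
Let $\varepsilon_{\mathrm{nad}}\ge f_{\max}$, $p\ge2m^{3/2}f_{\max}$ and $\mu\ge S(f)$. If $x$ is non-dominated among the parents and offspring of a generation of NSGA-III, then the next population contains a point of fitness $f(x)$.
\end{lemma}

Our lower bounds apply to the following class.

\begin{definition}\label{def:alg}
A \emph{$\mu$-algorithm} starts with a population $P_0$ of at most $\mu$ independent uniformly random points. In generation $t\ge1$ it creates one or more offspring. For each of them it
\begin{enumerate}
\item[(1)] picks two parents from $P_{t-1}$, possibly the same one twice,
\item[(2)] applies one-point crossover with a cutting point of its choice, or uniform crossover, or copies one parent, and
\item[(3)] mutates the result with a rate $r\in[0,1/2]$ of its choice.
\end{enumerate}
It then forms $P_t$ from at most $\mu$ of the offspring and members of $P_{t-1}$. If $P_{t-1}$ contains no point of fitness zero, then $P_t$ must not contain one either. All choices may depend on $f$, on the entire history and on further randomness. Each initial point and each offspring costs one evaluation. The algorithm is \emph{without crossover} if it always copies in step~(2).
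\end{definition}

Every nonzero fitness vector dominates the zero vector. Hence NSGA-II, NSGA-III and SMS-EMOA with these operators and population size $\mu$ are $\mu$-algorithms, for any parent selection and tie-breaking. GSEMO is an $S(f)$-algorithm. Some restriction on survival is unavoidable, since an algorithm that knows $f$ could otherwise walk straight to an optimum.

\subsection{Mathematical Tools}

We often use Hoeffding's inequality in this form: a sum of at most $n$ independent $0/1$ variables deviates from its mean by $\Omega(n)$ with probability $2^{-\Omega(n)}$. We also need two standard objects from the probabilistic method. The first is an expander made of cyclic orders. We identify a cyclic order of $[N]$ with the map $\sigma$ that sends each element to the one before it.

\begin{lemma}\label{lem:orders}
For every $N\ge3$ there are cyclic orders $\sigma_0,\dots,\sigma_7$ of $[N]$, all with $\sigma_i(1)=N$, such that every $A\subseteq[N]$ satisfies
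\[
\max_i|\sigma_i(A)\setminus A|\ge\min\{|A|,N-|A|\}/80.
\]
\end{lemma}

\begin{proof}
For $\emptyset\ne A\ne[N]$, the number $|\sigma(A)\setminus A|$ counts the arcs that $A$ forms on the cycle. It is at least one and is the same for the complement of $A$. So assume $1\le a:=|A|\le N/2$, and put $y=N/a\ge2$.

We first show that eight independent random orders can give every such $A$ at least $a/40$ arcs in one of them. This is trivial for $a\le40$, so let $a>40$. A set of positions with fewer than $a/40$ arcs is determined by fewer than $a/20$ boundary edges and one further bit. The number of such sets is at most
\[
2\sum_{i\le a/20}\binom Ni\le2(20ey)^{a/20}\le y^{a/40}\,y^{7a/20}=y^{3a/8}.
\]
Since $\binom Na\ge y^a$, the set $A$ fails in all eight orders with probability at most $y^{-5a}$. There are at most $(ey)^a\le y^{3a}$ sets of size $a$. The total failure probability is thus at most $\sum_{a>40}4^{-a}<1$.

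Finally, move the element $1$ directly behind $N$ in each order. Removing an element loses at most one arc, inserting it loses none, and one arc always remains. So the number of arcs at most halves.
\end{proof}

The second object is a family of sets with small intersections, as in \citet{NisanWigderson}.

\begin{lemma}\label{lem:sets}
If $1\le J<2^{s/200}$, then there are sets $C_0,\dots,C_J\subseteq[1000s]$ of size $s$ with $|C_i\cap C_j|\le s/100$ for $i\ne j$.
\end{lemma}

\begin{proof}
Split $[1000s]$ into $s$ groups of size $1000$, and let each set take one random element from each group. By a Chernoff bound, two sets share more than $s/100$ elements with probability at most $(e/10)^{s/100}\le2^{-s/100}$. There are at most $J^2$ pairs.
\end{proof}

\section{Two Many-Objective Relay Functions}\label{sec:functions}

From now on $n=80000s$ for a sufficiently large integer $s$, and we assume $m\ge2$ and $3\le N\le2^{cn}$. Here $c>0$ is a sufficiently small absolute constant. No other constant, hidden or named, depends on $c$, $m$, $N$ or $\mu$, except in Section~\ref{sec:objectives}.

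\subsection{Nodes, Roads and Fitness}

Let $J=36nN$. We divide the \emph{nodes} $1,\dots,J$ into $36n$ \emph{rounds} of $N$ consecutive nodes. Each node $j$ gets a \emph{column} $\col(j)\in[N]$. Round $t$ runs through all columns in the cyclic order $\sigma_{t\bmod8}$ from Lemma~\ref{lem:orders}, starting with $1$ and ending with $N$. An additional node $0$ lies in round $0$ and column $N$. Thus, for $j$ in round $t\ge1$,
\begin{equation}\label{eq:col}
\col(j-1)=\sigma_{t\bmod8}(\col(j)).
\end{equation}

For $j>N$ let $\prev(j)$ be the node of the same column in the preceding round, and for $j\in[N]$ let $\prev(j)=0$. For $1\le j\le J-N$ let $\nxt(j)$ be the node of the same column in the following round. The \emph{predecessors} of $j\ge1$ are $j-1$ and $\prev(j)$. Its \emph{successors} are $j+1$ and $\nxt(j)$, as far as they exist. They are exactly the nodes that have $j$ as a predecessor. All rounds start and end with the same two columns and $N\ge3$, so
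\begin{equation}\label{eq:gap}
1\le\prev(j)\le j-3\qquad\text{for }j>N.
\end{equation}

A set $\{a,b\}$ of one or two nodes \emph{unlocks} $j\ge1$ if $j\in\{a,b\}$, or both predecessors of $j$ lie in $\{0,a,b\}$, or $j$ has two successors and both lie in $\{a,b\}$. Node $1$ is always unlocked. If $\{a,b\}$ does not unlock $j$, then neither does $\{a\}$.

Next we assign strings to nodes. Let $q=1000s$. A string consists of $16$ \emph{blocks} of length $5q$. The first $4q$ bits of a block are its \emph{marker}, which is \emph{full} if they are all ones. The last $q$ bits are its \emph{code}, which we read as a subset of $[q]$. Fix $C_0,\dots,C_J$ as in Lemma~\ref{lem:sets}. Let $w_j$ be the block with full marker and code $C_j$, and let $z_j$ consist of $16$ copies of $w_j$. Runs will start in the set
\[
R_0=\{x\in\{0,1\}^n:\text{each block of $x$ has at most $3q$ ones or has a code contained in }C_0\}.
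\]
A uniformly random string lies in $R_0$ w.o.p. Every $x\in R_0\setminus\{z_0\}$ has a Hamming neighbor in $R_0$ that is closer to $z_0$. To find it, take a block other than $w_0$, delete a code element outside $C_0$ if there is one, and otherwise set a missing one of $w_0$.

\begin{definition}\label{def:road}
A \emph{road} for a crossover operator is a family of pairwise disjoint sets $R_0,\dots,R_J$ of strings, with $R_0$ as above and $z_j\in R_j$, such that all markers in $R_1,\dots,R_J$ are full and the following hold.
\begin{enumerate}
\item[(R1)] Every $x\in R_j\setminus\{z_j\}$ has a Hamming neighbor in $R_j$ that is closer to $z_j$, and $z_0$ has a Hamming neighbor in $R_1$.
\item[(R2)] For $j\ge2$, the operator maps $(z_{j-1},z_{\prev(j)})$ into $R_j$ with probability at least $1/(n+1)$.
\item[(R3)] Let $y\in R_a$ and $y'\in R_b$, where $\{a,b\}$ does not unlock $j\ge2$. Then every one-point crossover of $(y,y')$ has distance at least $s/20$ from $R_j$, and so does their uniform crossover w.o.p.
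\end{enumerate}
\end{definition}

A string in $R_j$ inherits the node, round and column of $j$. To define the fitness, let $K=\lceil N^{1/(m-1)}\rceil$. Choose distinct vectors $g_1,\dots,g_N\in\mathbb N_0^m$ whose first $m-1$ entries are less than $K$ and whose entries sum to $(m-1)(K-1)$.

\begin{definition}\label{def:f}
Given a road, the \emph{height} of a string $x\in R_j$ of round $t$ is $h(x)=(n+1)(t+1)-H(x,z_j)$. The \emph{relay function} of the road is
\[
f(x)=\begin{cases}
(n+1)(2mK+36n+2)\cdot\vec1&\text{if }x=z_J,\\
2(n+1)\,g_{\col(j)}+h(x)\cdot\vec1&\text{if }x\in R_j\setminus\{z_J\}\text{ for some }j,\\
0&\text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:f}
Every relay function has the following properties.
\begin{enumerate}
\item[(1)] The only Pareto-optimal point is $z_J$, and $f_{\max}=O(n^2+mnN^{1/(m-1)})$.
\item[(2)] The points of nonzero fitness are those on the road. The fitness of such a point determines its node and height.
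\item[(3)] Within a column, $x$ weakly dominates $y$ if and only if $h(x)\ge h(y)$.
\item[(4)] Two points other than $z_J$ are incomparable if their columns differ and their rounds differ by at most one.
\item[(5)] $S(f)=N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Heights in round $t$ lie between $(n+1)t+1$ and $(n+1)(t+1)$, and all entries of the $g_i$ are less than $mK$. This gives (1) and (3).

(2): Heights are positive. For $x\ne z_J$, the sum of the objectives determines $h(x)$ and hence the round. Then $f(x)$ also determines the column.

(4): The heights differ by less than $2(n+1)$, and for $i\ne i'$ the integer vector $g_i-g_{i'}$ has a positive and a negative entry.

(5): A point of fitness zero is comparable to all points, so (3) gives $S(f)\le N$. By (4), the points $z_1,\dots,z_N$ are mutually incomparable.
\end{proof}

Consider a $\mu$-algorithm on a relay function. An initial point is \emph{irregular} if it lies outside $R_0$. An offspring of parents in $R_a$ and $R_b$ is \emph{irregular} if it lies in some $R_j$, $j\ge1$, and $\{a,b\}$ does not unlock $j$. The run is \emph{regular} until the first irregular point appears. While it is regular, the whole population lies on the road.

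\begin{lemma}\label{lem:regular}
There is a constant $\gamma>0$ such that, for every $\mu$-algorithm, the run is w.o.p.\ regular during the first $2^{\gamma n}$ evaluations.
\end{lemma}

\begin{proof}
Each initial point is irregular with probability $2^{-\Omega(n)}$. Now consider an offspring in a run that has been regular so far, and fix a node $j$ that its parents do not unlock. A copy is a one-point crossover with cutting point $0$ or $n$. So by (R3), the string before mutation has w.o.p.\ distance at least $s/20$ from $R_j$.

If the mutation rate satisfies $rn\le s/40$, then w.o.p.\ fewer than $s/20$ bits flip. Otherwise, since $r\le1/2$, each of the $4n/5$ marker bits ends up as a one with probability at most $1-r$. All markers are then full with probability at most $e^{-s/50}$. In both cases the offspring lies in $R_j$ with probability $2^{-\Omega(n)}$. For small $c$ and $\gamma$, a union bound over $J\le36n2^{cn}$ nodes and $2^{\gamma n}$ evaluations completes the proof.
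\end{proof}

\subsection{A Road for One-Point Crossover}

Call blocks $1,\dots,8$ \emph{left} and blocks $9,\dots,16$ \emph{right}.

\begin{definition}\label{def:onepoint}
For $j\ge1$, start from the string whose left blocks are $w_{j-1}$ and whose right blocks are $w_{\prev(j)}$. Rewrite its blocks to $w_j$ in the order $1,9,2,10,\dots,8,16$. Each block is rewritten one bit at a time, by first setting the missing ones and then clearing the surplus ones. Let $R_j$ consist of all strings on this path, including both ends, except that $z_0$ is left out of $R_1$. The relay function of these sets is \Relay.
\end{definition}

\begin{lemma}\label{lem:onepoint}
The sets in Definition~\ref{def:onepoint} form a road for one-point crossover.
\end{lemma}

\begin{proof}
Let $x\in R_j$ with $j\ge1$. Apart from at most one block that is being rewritten, its left blocks are $w_{j-1}$ or $w_j$, and its right blocks are $w_{\prev(j)}$ or $w_j$. Moreover, $x$ is of at least one of two kinds. It is \emph{early} if blocks $5,\dots,8$ equal $w_{j-1}$ and blocks $13,\dots,16$ equal $w_{\prev(j)}$. It is \emph{late} if blocks $1,\dots,4$ and $9,\dots,12$ equal $w_j$.

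\textbf{Disjointness:} The string $x$ has a block with full marker whose code is not contained in $C_0$, so $x\notin R_0$. Suppose that $x\in R_a$ with $1\le a<j$. Then $x$ cannot be late as a member of $R_j$. So it is early, which forces $a=j-1$. But in $R_{j-1}$, block $13$ becomes $w_{j-1}$ before block $8$ does, whereas block $13$ of $x$ is $w_{\prev(j)}\ne w_{j-1}$.

\textbf{(R1) and (R2):} Every step of the path approaches $z_j$, and the path for $j=1$ starts in $z_0$. For $j\ge2$, the cutting point $n/2$ produces the start of the path.

\textbf{(R3):} For $u\ge1$, the block $w_u$ has distance at least $0.99s$ from every other $w_v$ and from every block of a string in $R_0$. Suppose that a one-point crossover $x'$ of $y\in R_a$ and $y'\in R_b$ has distance at most $s/2$ from some $x\in R_j$, where $j\ge2$ and $j\notin\{a,b\}$. We show that $\{a,b\}$ unlocks $j$.

Assume that four left blocks of $x$ equal $w_u$ with $u\ge1$. At least one of these four positions neither contains the cut nor is being rewritten in $y$ or $y'$. There $x'$ agrees with one parent, whose block is thus within distance $s/2$ of $w_u$. This parent is not in $R_0$ and its block equals $w_u$, so its node is $u$ or $u+1$. In the same way, four right blocks $w_u$ with $u\ge1$ require a parent with node $u$ or $\nxt(u)$. If $x$ is early, we obtain $j-1\in\{a,b\}$ and $\prev(j)\in\{0,a,b\}$. If $x$ is late, then $j+1$ and $\nxt(j)$ exist and lie in $\{a,b\}$. This proves (R3) for one-point crossover.

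In particular, parents that do not unlock $j$ both have distance more than $s/2$ from each $x\in R_j$. The distance of their uniform crossover from $x$ is a sum of independent $0/1$ variables with mean above $s/2$. Hoeffding's inequality and $|R_j|\le n+1$ give the rest of (R3).
\end{proof}

\subsection{A Road for Uniform Crossover}

Uniform crossover cannot aim at a single distant string. We therefore let a node accept every balanced mixture of the codes of its predecessors.

\begin{definition}\label{def:uniform}
Let $R_1$ consist of all strings other than $z_0$ that have full markers and in which every code $Y$ satisfies $Y\subseteq C_0\cup C_1$ and contains $C_0$ or $C_1$. For $j\ge2$, let $R_j$ consist of all strings with full markers in which every code $Y$ satisfies
\begin{enumerate}
\item[(i)] $Y\subseteq C_{j-1}\cup C_{\prev(j)}\cup C_j$,
\item[(ii)] $|(Y\cap C_v)\setminus C_j|\le0.55s$ for both predecessors $v$ of $j$, and
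\item[(iii)] $C_j\subseteq Y$, or $|(Y\cap C_v)\setminus C_j|\ge0.45s$ for both predecessors $v$ of $j$.
\end{enumerate}
The relay function of these sets is \uRelay.
\end{definition}

\begin{lemma}\label{lem:uniform}
The sets in Definition~\ref{def:uniform} form a road for uniform crossover.
\end{lemma}

\begin{proof}
For a block with code $Y$, call $\alpha_v=|Y\cap C_v|/s$ the \emph{share} of node $v$. Lemma~\ref{lem:sets} gives the following facts about a block with more than $3q$ ones in a string of $R_a$.
\begin{enumerate}
\item[(a)] If $a\ge2$, then the predecessors of $a$ have shares at most $0.56$, and all other nodes $v\ne a$ have shares at most $0.03$.
\item[(b)] If $a\ge2$, then $\alpha_a=1$ or both predecessors of $a$ have shares at least $0.45$.
\item[(c)] If $a\le1$, then all nodes $v\notin\{0,a\}$ have shares at most $0.03$.
\end{enumerate}

\textbf{Disjointness:} Each string in $R_1,\dots,R_J$ has a block with full marker whose code is not contained in $C_0$, so it is not in $R_0$. Suppose that $x\in R_a\cap R_j$ with $1\le a<j$, and take any block of $x$. Membership in $R_a$ gives $\alpha_j\le0.03$. Membership in $R_j$ then gives $0.45\le\alpha_{j-1}\le0.56$, which forces $a=j-1$. If $j=2$, then $x\in R_1$ yields $\alpha_0=1$, contradicting (a) for $R_2$. If $j\ge3$, then (b) for $R_{j-1}$ yields $\alpha_{j-2}\ge0.45$. This contradicts (a) for $R_j$, because $j-2$ is not a predecessor of $j$.

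\textbf{(R1):} In a block other than $w_j$, add a missing element of $C_j$ if there is one, and otherwise delete an element outside $C_j$. The string stays in $R_j$. The same rule with $j=1$ takes $z_0$ into $R_1$.

\textbf{(R2):} The offspring has full markers and satisfies (i). Each count in (ii) and (iii) is a sum of independent $0/1$ variables with mean between $0.49s$ and $0.51s$. So the offspring lies in $R_j$ w.o.p.

\textbf{(R3):} Let $\{a,b\}$ not unlock $j$, and fix a block position. We show that, after uniform crossover, this block has w.o.p.\ distance at least $s/20$ from every block that occurs in $R_j$. If one parent has at most $3q$ ones there, then the offspring has at least $q/2$ marker zeros in expectation, and Hoeffding's inequality suffices. Otherwise (a)--(c) apply to both parents, and each expected share of the offspring is the average of their shares. As $j\notin\{a,b\}$, the expected share of $j$ is at most $0.56$.

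We claim that some predecessor of $j$ has expected share at most $0.3$. Since $j$ is not unlocked, it has a predecessor $v\notin\{0,a,b\}$.

\textbf{Case 1:} One of $a,b$ is not a successor of $v$. Then the expected share of $v$ is at most $(0.56+0.03)/2<0.3$.

\textbf{Case 2:} Both are successors of $v$. Then $a=b\ge2$ is the successor of $v$ other than $j$. Let $v'$ be the other predecessor of $j$. If $v'=a$, then $v<v'<j$, so $v=\prev(j)$ and $j-1=a=v+1$, contradicting \eqref{eq:gap}. If $v'$ were a predecessor of $a$, then $a$ and $j$ would have the same predecessors, and comparing the larger one would give $a=j$. By (a), the share of $v'$ is therefore at most $0.03$ in both parents.

This proves the claim. W.o.p., the offspring thus has $\alpha_j\le0.66$, and some predecessor of $j$ has share at most $0.4$. By (b), its block then has distance at least $0.05s$ from every block in $R_j$.

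Uniform crossover of a string with itself returns that string. Applying the above to $(y,y)$ and to $(y',y')$ shows that every block of either parent has distance at least $s/20$ from all blocks in $R_j$. A one-point crossover contains a whole block of a parent, so (R3) holds for it as well.
\end{proof}

\section{Runtime Analyses of GSEMO and NSGA-III with Crossover}

With room for $N$ individuals, dominance keeps exactly the points that will be needed as parents.

\begin{theorem}\label{thm:upper}
Let $m\ge2$, $3\le N\le2^{cn}$, and let $p_c\in(0,1)$ be constant. Consider \Relay{} with one-point crossover or \uRelay{} with uniform crossover.
\begin{enumerate}
\item[(1)] NSGA-III with $\varepsilon_{\mathrm{nad}}\ge f_{\max}$, $p\ge2m^{3/2}f_{\max}$ and $N\le\mu\le2^{cn}$ finds the Pareto-optimal point w.o.p.\ within $O(\mu^2Nn^3)$ evaluations.
\item[(2)] GSEMO finds it w.o.p.\ within $O(N^3n^3)$ evaluations.
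\end{enumerate}
\end{theorem}

\begin{proof}
Consider the start of a generation in a run that is still regular and has not found $z_J$. Let $j$ be the largest node of any point sampled so far. Nodes up to $j$ unlock no node beyond $j+1$. So $j$ grows in steps of one, and all of $R_0,\dots,R_j$ have been visited.

Call a sampled point on the road a \emph{leader} if no sampled point of its column has greater height. The leaders of a column lie in its largest node not exceeding $j$. All these nodes belong to two consecutive rounds. By Lemma~\ref{lem:f}, leaders of different columns are incomparable, and every sampled point is weakly dominated by a leader. Hence no sampled point dominates a leader. By induction over the generations, the population contains a leader of every visited column. For NSGA-III this uses Lemma~\ref{lem:protect} and Lemma~\ref{lem:f}(2) and~(5).

Call a generation a \emph{success} if it visits a new column or raises the greatest height sampled in some column. Each node has at most $n+1$ heights. So there are at most $(J+1)(n+1)=O(Nn^2)$ successes until $z_J$ is found or the run stops being regular.

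If $1\le j<J$, then both predecessors of $j+1$ are the largest visited nodes of their columns. This includes $\prev(j+1)=0$, because the next node of column $N$ is then $N>j$. We call the leaders in these two nodes \emph{needed}. For $j\in\{0,J\}$, the needed leaders are those in $R_j$. Put $\mu=N$ for GSEMO, so that both algorithms hold at most $\mu$ individuals.

\textbf{Case 1:} $j=0$, or a needed leader in some $R_u$ differs from $z_u$. By (R1), flipping one suitable bit of this leader gives a success. A trial does so with probability at least $(1-p_c)/(e\mu n)$.

\textbf{Case 2:} Otherwise $1\le j<J$, and the population contains $z_j$ and $z_{\prev(j+1)}$. By (R2), a trial selects this pair, crosses it into $R_{j+1}$ and flips no bit with probability at least $p_c/(4\mu^2(n+1))$.

A generation of GSEMO is therefore a success with probability $\Omega(1/(N^2n))$. A generation of NSGA-III has at least $\mu/2$ independent trials and is a success with probability $\Omega(1/(\mu n))$. By a Chernoff bound, the run w.o.p.\ finds $z_J$ or stops being regular within $O(N^3n^3)$ generations of GSEMO or $O(\mu Nn^3)$ generations of NSGA-III. These amount to $O(2^{3cn}n^3)$ evaluations, which is less than $2^{\gamma n}$ for small $c$. Lemma~\ref{lem:regular} completes the proof.
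\end{proof}

\section{Difficulty of the Relay Functions with Fewer Than $N$ Individuals}

We first study a deterministic game on the nodes and then show that every regular run plays it.

\subsection{A Pebble Game}

\begin{definition}\label{def:play}
A \emph{play} is a sequence $\emptyset=B_0,B_1,\dots,B_T$ of subsets of $[J]$, the nodes that carry a \emph{pebble}, in which every $j\in B_\tau\setminus B_{\tau-1}$ is placed in one of two ways. It is placed \emph{forwards} if both its predecessors lie in $B_{\tau-1}\cup\{0\}$. Otherwise it must have two successors, both in $B_{\tau-1}$, and it is placed \emph{backwards}.
\end{definition}

A step may place and remove many pebbles at once. With $N$ pebbles, one per column, node $J$ is reached in $J$ steps.

\begin{theorem}\label{thm:pebble}
Let $N\ge3$ and $n\ge322\ln N+3402$. Every play with $J\in B_T$ and $|B_\tau|\le N-1$ for all $\tau$ satisfies $T\ge2^{\lfloor(n-1700)/13608\rfloor}$.
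\end{theorem}

The proof first treats a range of rounds in which a quarter of the columns are always free of pebbles. There the time doubles with every constant number of rounds. A play can escape this only by holding many pebbles in high rounds. But some column is always empty, and we show that refilling it requires a long computation in the low rounds, where pebbles are then scarce.

\begin{proof}
For a time interval $I=[\tau_0,\tau_1]$, let $X(I)$ be the set of nodes outside $B_{\tau_0}$ that receive a pebble during $I$ and whose first such placement is forwards. We use two facts.

\textbf{Closure:} Every predecessor $u\ne0$ of a node $j\in X(I)$ lies in $X(I)\cup B_{\tau_0}$. Indeed, if $u\notin B_{\tau_0}$, then $u$ is first placed strictly before $j$. This placement cannot be backwards, as that would need an even earlier pebble on the successor $j$.

\textbf{Splitting:} For $\tau\in I$ we have $X(I)\subseteq X([\tau_0,\tau])\cup X([\tau,\tau_1])$. An interval of length one has $|X|<N$.

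For $k\in[4n]$, let \emph{layer} $k$ consist of rounds $9k,\dots,9k+8$, as far as they exist. Let $x_k=x_k(I)$ be the number of nodes of $X(I)$ in round $9k$, and let $\bar x_k=\min\{x_k,N-x_k\}$. Let $\beta_k$ be the number of pebbles in layer $k$ at time $\tau_0$.

\begin{claim}\label{cl:expand}
For every interval and all $1\le k<4n$,
\begin{equation}\label{eq:expand}
x_k+\beta_k-x_{k+1}\ge\max\{0,\ \bar x_{k+1}/80-\beta_k\}.
\end{equation}
Consequently $\sum_{k=2}^{4n}\bar x_k\le240N$.
\end{claim}

\begin{proofofclaim}
Let $A$ be the set of columns in which $X(I)$ meets round $9k+9$. Let $Z$ be the set of columns in which $B_{\tau_0}$ meets layer $k$, so $|Z|\le\beta_k$. Suppose that a column outside $Z$ has a node of $X(I)$ in one of the rounds $9k,\dots,9k+9$. By closure, all its nodes from there down to round $9k$ lie in $X(I)$.

Choose $\sigma$ from Lemma~\ref{lem:orders} with $|\sigma(A)\setminus A|\ge\bar x_{k+1}/80$. One of the rounds $9k+1,\dots,9k+8$ uses $\sigma$. For $i\in A\setminus Z$, the node $j$ of column $i$ in that round lies in $X(I)$. Its predecessor $j-1$ lies in layer $k$ and, by \eqref{eq:col}, in column $\sigma(i)$. So $j-1\in X(I)$ unless $\sigma(i)\in Z$. Hence
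\[
x_k\ge|(A\cup\sigma(A\setminus Z))\setminus Z|\ge|A|+\max\{0,\ |\sigma(A)\setminus A|-\beta_k\}-\beta_k,
\]
which gives \eqref{eq:expand}. In particular $\bar x_{k+1}\le80(x_k-x_{k+1}+2\beta_k)$. Summing over $k$ yields at most $80(N+2N)$.
\end{proofofclaim}

Put $V=1700N$ and $L=8\cdot1701=13608$.

\begin{claim}\label{cl:double}
Let $2\le k_0\le k\le k_1\le4n$. Suppose that, at every time in $I$, the pebbles in layers $k_0,\dots,k_1$ occupy at most $3N/4$ columns, and that $\sum_{i=k}^{k_1}x_i(I)\ge V$. Then $I$ has length at least $2^{\lfloor(k-k_0)/L\rfloor}$.
\end{claim}

\begin{proofofclaim}
We use induction on $k$, for all intervals at once. The length is at least one because $X(I)\ne\emptyset$, so assume $k-k_0\ge L$.

If $x_i\le7N/8$, then $x_i\le7\bar x_i$. Since $7\cdot240N<V$, Claim~\ref{cl:expand} shows that $x_i>7N/8$ for some $i\in\{k,\dots,k_1\}$. More than $N/8$ of the columns counted by $x_i$ have no pebble in layers $k_0,\dots,k_1$ at time $\tau_0$. By closure, they are also counted by each of $x_{k-L},\dots,x_{k-1}$. Therefore
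\[
\sum_{i=k-L}^{k_1}x_i(I)\ge V+LN/8=2V+N.
\]
Let $\tau$ be the first time at which this sum, taken for $[\tau_0,\tau]$, reaches $V$. By splitting, it is then less than $V+N$, and so the sum for $[\tau,\tau_1]$ is at least $V$ too. The induction hypothesis for $k-L$ applies to both intervals, and their lengths add up.
\end{proofofclaim}

We now distinguish two cases.

\textbf{Case 1:} At all times, the pebbles in layers $3n,\dots,4n$ occupy at most $3N/4$ columns.

Node $J$ has no successors, so $J\in X([0,T])$. Since $B_0=\emptyset$, closure gives $X([0,T])=[J]$, and thus $x_k=N$ for all $k$. Claim~\ref{cl:double} with $(k_0,k,k_1)=(3n,4n-1700,4n)$ yields the theorem.

\textbf{Case 2:} At some time $\tau_1$, the pebbles in layers $3n,\dots,4n$ occupy more than $3N/4$ columns.

Let $\tau_0$ be the last earlier time at which the pebbles in layers $2n,\dots,4n$ occupy at most $N/4$ columns, and let $I=[\tau_0,\tau_1]$. More than $N/2$ columns have no pebble in layers $2n,\dots,4n$ at time $\tau_0$ but have one in layers $3n,\dots,4n$ at time $\tau_1$. In such a column, the earliest placement in layers $3n,\dots,4n$ during $I$ is forwards, because a backward placement needs a pebble higher up in the same column. By closure,
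\begin{equation}\label{eq:half}
x_k>N/2\qquad\text{for }2n\le k\le3n.
\end{equation}

For $k\in[3n]$ define
\[
Q_k=\sum_{i=k}^{3n-1}\beta_i\qquad\text{and}\qquad\Phi_k=x_k+Q_k.
\]
By \eqref{eq:expand}, neither quantity decreases in the step from $k+1$ to $k$, and their increases add up to at least $\bar x_{k+1}/80$. So one of them increases by at least $\bar x_{k+1}/160$. Call a step of a monotone sequence \emph{large} if it changes the current value by at least $1/160$ of that value. A monotone sequence with values in $[1,N]$ has at most $\lambda:=161\ln N$ large steps. Our assumption reads $n\ge2\lambda+3402$.

We first show that $\Phi_{2n}\ge N$. Suppose not. For $k=3n,\dots,2n$, the sequences $N-\Phi_k$ and $1+Q_k$ are then monotone with values in $[1,N]$. By \eqref{eq:half}, the number $\bar x_k=(N-\Phi_k)+Q_k$ is at least as large as either of them. So each of the $n$ steps is large for one of the two sequences. This gives $n\le2\lambda$, a contradiction.

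There are at most $N-1$ pebbles, so $\Phi_{2n}\ge N>Q_1$. For $k=2n,\dots,1$, the sequences $\Phi_k-Q_1$ and $1+Q_1-Q_k$ are therefore monotone and at least $1$. Their sum is $x_k+1$, so both are at most $x_k\le N$. If $x_k\le N/2$ and $k\ge2$, then $\bar x_k=x_k$, and the step from $k$ to $k-1$ is large for one of them. Hence at most $2\lambda$ indices $k\in\{2,\dots,2n\}$ have $x_k\le N/2$, and
\[
\sum_{k=n}^{2n-1}x_k(I)\ge(n-2\lambda)N/2\ge V+N.
\]
By splitting, the same sum for $I'=[\tau_0+1,\tau_1]$ is at least $V$. By the choice of $\tau_0$, more than $N/4$ pebbles lie in layers $2n,\dots,4n$ at every time in $I'$. So fewer than $3N/4$ lie below them. Claim~\ref{cl:double} for $I'$ with $(k_0,k,k_1)=(2,n,2n-1)$ yields $T\ge2^{\lfloor(n-2)/L\rfloor}$.
\end{proof}

\subsection{Analysis of Arbitrary $\mu$-Algorithms}

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $3\le N\le2^{cn}$ and $\mu\le N-1$. On both \Relay{} and \uRelay, every $\mu$-algorithm needs w.o.p.\ $2^{\Omega(n)}$ evaluations to create the Pareto-optimal point. This includes NSGA-III with any crossover probability and any reference points.
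\end{theorem}

\begin{proof}
Suppose that $z_J$ is first created in generation $T$, and that the run is regular up to and including this evaluation. For $t<T$ let $B_t=\{j\in[J]:P_t\cap R_j\ne\emptyset\}$, and let $B_T=\{J\}$. Then $B_0=\emptyset$, and $|B_t|\le N-1$ because the sets $R_j$ are disjoint. Every $j\in B_t\setminus B_{t-1}$ is unlocked by one or two nodes of $B_{t-1}\cup\{0\}$, neither of which is $j$. So $B_0,\dots,B_T$ is a play. For small $c$, Theorem~\ref{thm:pebble} applies and gives $T\ge2^{\Omega(n)}$. Each generation costs at least one evaluation, and by Lemma~\ref{lem:regular} the run is w.o.p.\ regular for $2^{\gamma n}$ evaluations.
\end{proof}

The exponent in Theorem~\ref{thm:lower} does not depend on $c$. For small $c$, the lower bound thus exceeds the upper bounds of Theorem~\ref{thm:upper} by a factor $2^{\Omega(n)}$ over the whole range of $N$. It is optimal up to the constant in the exponent, since mutation with rate $1/2$ finds $z_J$ in $2^n$ expected evaluations.

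\section{Difficulty of the Relay Functions Without Crossover}

A larger population does not make up for the absence of crossover.

\begin{theorem}\label{thm:nocross}
Let $m\ge2$, $3\le N\le2^{cn}$ and $\mu\le2^{cn}$. On both \Relay{} and \uRelay, every $\mu$-algorithm without crossover needs w.o.p.\ $2^{\Omega(n)}$ evaluations to create the Pareto-optimal point. If it always mutates with rate $1/n$, as GSEMO and NSGA-III with $p_c=0$ do, then it needs w.o.p.\ $n^{\Omega(n)}$ evaluations.
\end{theorem}

\begin{proof}
We may assume that the algorithm always picks the same parent twice. By \eqref{eq:gap}, a node $j>N$ has two distinct nonzero predecessors. So no single node $a\le N$ unlocks it. A regular run therefore never samples a node beyond $N$, and the first statement follows from Lemma~\ref{lem:regular}.

For the second statement, note that $P_0\subseteq R_0$ w.o.p. The first point with a node beyond $N$ is then a mutant of a point in $R_0\cup\dots\cup R_N$. By (R3), this mutation flips at least $d=\lceil s/20\rceil$ bits. With rate $1/n$ this has probability at most $\binom nd n^{-d}\le1/d!=n^{-\Omega(n)}$. A union bound over $\sqrt{d!}$ evaluations completes the proof.
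\end{proof}

Conversely, no function admits a threshold like that of Theorems~\ref{thm:upper} and~\ref{thm:lower} for mutation alone. An algorithm that knows $f$ can follow a single promising line of descent.

\begin{theorem}\label{thm:one}
Let $f:\{0,1\}^n\to\mathbb N_0^m$ be arbitrary. Suppose that, with probability at least $1/2$, some $\mu$-algorithm without crossover creates a Pareto-optimal point within $T$ evaluations and keeps no point of fitness zero until then. Then some $1$-algorithm without crossover, which may depend on $f$, creates a Pareto-optimal point in $O(T^2)$ expected evaluations.
\end{theorem}

\begin{proof}
Let $G_0$ be the set of Pareto-optimal points. Obtain $G_{i+1}$ from $G_i$ by adding all points of nonzero fitness that some rate $r\le1/2$ mutates into $G_i$ with probability at least $1/(4T)$.

Assume that a uniformly random point lies in $G_T$ with probability less than $1/(4T)$. Call the $t$-th evaluated point \emph{lucky} if it lies in $G_{T-t}$. Suppose that no earlier point was lucky and that no point of fitness zero has been kept. Then the $t$-th point is either an initial point or a mutant of a point of nonzero fitness outside $G_{T-t+1}$. Either way it is lucky with probability less than $1/(4T)$. Pareto-optimal points are lucky, so the event in the theorem has probability less than $1/4$, a contradiction.

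The $1$-algorithm mutates with rate $1/2$, rejecting all offspring, until it hits $G_T$. From a point in $G_{i+1}\setminus G_i$ it uses the corresponding rate and accepts only offspring in $G_i$. There are at most $T+1$ stages, each of expected length at most $4T$.
\end{proof}

\section{Dependence on the Number of Objectives}\label{sec:objectives}

Since $S(f)\le(f_{\max}+1)^{m-1}$, a large threshold with small objective values is possible only for many objectives. We first match the population size that \citet{OprisRR} uses for $m$-\uRR.

\begin{corollary}\label{cor:quad}
There is a constant $c'>0$ such that, for all $2\le m\le c'n$ and $3\le N\le(2n/m)^{m-1}$, Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:nocross} apply to \Relay{} and \uRelay, and both functions have $f_{\max}=O(n^2)$. For constant $m$ and $\mu=N$, the upper bounds are polynomial in $n$.
\end{corollary}

\begin{proof}
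For small $c'$ we have $\log_2N\le m\log_2(2n/m)\le c'n\log_2(2/c')\le cn$. Lemma~\ref{lem:f}(1) and $mN^{1/(m-1)}\le2n$ give the bound on $f_{\max}$.
\end{proof}

The functions of \citet{OprisRR} have $f_{\max}=O(n)$. For constant $m$, every such function has $S(f)=O(n^{m-1})$. The exponent $m-1$ of the population size cannot be lowered in this class either.

\begin{corollary}\label{cor:lin}
Let $m\ge2$, $0<\varepsilon\le1/2$ and $p_c\in(0,1)$ be constant, and let $N=\lfloor n^{1-\varepsilon}\rfloor^{m-1}$. For each of the two crossover operators there is an $m$-objective function with $f_{\max}=O(n)$, $S(f)=N$ and a single Pareto-optimal fitness vector for which each of the following holds with probability $1-2^{-\Omega(n^\varepsilon)}$.
\begin{enumerate}
\item[(1)] With this operator, GSEMO finds a Pareto-optimal point in polynomial time, and so does NSGA-III with $\mu=N$ and the parameters of Lemma~\ref{lem:protect}.
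\item[(2)] Any given $(N-1)$-algorithm needs $2^{\Omega(n^\varepsilon)}$ evaluations to find one. So does any given $\mu$-algorithm without crossover if $\mu$ is polynomial in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose a multiple $n'=\Theta(n^\varepsilon)$ of $80000$. For large $n$ we have $N\le2^{cn'}$. Apply the construction of Section~\ref{sec:functions} to the first $n'$ bits and ignore the others. Then $f_{\max}=O(n'^2+n'n^{1-\varepsilon})=O(n)$.

Restricted to the first $n'$ bits, a $\mu$-algorithm is again a $\mu$-algorithm, since a cut behind position $n'$ produces a copy. So Lemma~\ref{lem:regular} and Theorems~\ref{thm:lower} and~\ref{thm:nocross} hold with $n'$ in place of $n$, which gives (2). In the proof of Theorem~\ref{thm:upper}, both bounds on the success probability of a trial remain valid as stated. At most $O(Nn'^2)$ successes are needed, and polynomially many evaluations are fewer than $2^{\gamma n'}$. This gives (1).
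\end{proof}

\section{Conclusions}

We constructed many-objective functions with a single Pareto-optimal point on which both crossover and a population of size $S(f)$ are essential. With both, GSEMO and NSGA-III succeed w.o.p.\ in time polynomial in $n$ and $S(f)$. If crossover or a single individual is taken away, every $\mu$-algorithm needs exponential time. The condition $\mu\ge S(f)$ behind the known many-objective speedups by crossover is therefore optimal as a general condition. Guarantees for smaller populations have to use more about the problem than its number of objectives, its range of values and the size of its Pareto front.

Two questions remain. For constant $m$ and $f_{\max}=O(n)$, can the threshold be $\Theta(n^{m-1})$ with a lower bound of $2^{\Omega(n)}$? And does a natural combinatorial problem, perhaps one in which crossover mimics dynamic programming, show a similar trade-off between population size and time?

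\end{document}
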